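# Best Interpolation in a Strip: Short Proofs without Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of the $L^2$ norm of $f''$ over the functions that interpolate given data and lie between two functions $e$ and $d$. We give short, self-contained proofs of the three theorems of Dontchev and Kolmanovsky on this problem. Suppose that $e$ and $d$ are linear between the nodes and the data lie strictly inside the strip. Then the solution is a $C^2$ cubic spline with at most two additional knots per interval, and its slopes at the nodes solve a well-posed unconstrained convex problem. Suppose instead that $e$ and $d$ are continuous and some $W^{2,2}$ interpolant lies strictly between them. Then the solutions for uniformly convergent piecewise linear approximations of the strip converge in $W^{2,2}$. The proofs use no multiplier rule, measures or weak compactness. They also show that the reduced objective is $C^1$ in the first setting, and give an error bound in the second.

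**Keywords:** constrained interpolation, cubic splines, obstacles, variational inequalities

## 1. Introduction

Let $0=t_1<\dots<t_n=1$ be given nodes and $y_1,\dots,y_n$ given values. Let $W=W^{2,2}[0,1]$, with the norm $\|g\|_W=\|g\|_{L^2}+\|g'\|_{L^2}+\|g''\|_{L^2}$, and write
$$\langle g,h\rangle=\int_0^1 g''h''\,dt,\qquad E(g)=\langle g,g\rangle .$$
By a theorem of Holladay [6], the interpolant with the least energy $E$ is the natural cubic spline. Hornung [7] solved the corresponding problem for convex interpolants. Dontchev [3] introduced the problem of best interpolation in a strip,
$$E(g)\to\min,\qquad g\in K=\{g\in W:\ g(t_i)=y_i\ \text{for all } i,\ \ e\le g\le d \text{ on }[0,1]\}. \tag{1}$$

Dontchev and Kolmanovsky [4] proved three theorems about (1): a characterization of the solution, a reduction to finite dimensions, and a convergence theorem. We prove all three at full strength in Sections 2, 3 and 4, keeping their theorem numbers. Section 5 contains an example.

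Two elementary facts are used throughout. First, if $w\in W$ vanishes at $0$ and $1$, then $w'$ has a zero by Rolle's theorem. Integration gives
$$\max|w|\le\max|w'|\le E(w)^{1/2},\qquad\text{hence}\qquad \|w\|_W\le 3E(w)^{1/2}. \tag{2}$$

Second, let $C\subset W$ be a nonempty closed convex set of interpolants. By (2), the map $g\mapsto g''$ takes $C$ one-to-one onto a closed convex subset of $L^2$. The Hilbert projection theorem then shows that $E$ has a unique minimizer $f$ on $C$, characterized by either of the equivalent inequalities
$$\langle f,g-f\rangle\ge0,\qquad E(f)+E(g-f)\le E(g)\qquad (g\in C). \tag{3}$$
All feasible sets below are convex. They are also closed, since convergence in $W$ implies uniform convergence of the functions and their first derivatives.

We now compare the proofs with earlier ones. The characterization in [4] starts from two results of [3]: a multiplier rule with measures, obtained from the Hahn–Banach theorem, and a bound of four additional knots per interval. Three arguments by contradiction then refine that bound and locate the subarcs. Andersson and Elfving [1] reached the bound of two knots by applying Lagrange multipliers to the interpolation conditions and studying a parametric projection.

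Our proof needs only uniqueness and one integration by parts identity. Its closest predecessor in method is the treatment of nonnegative splines by Opfer and Oberle [8], which also uses the du Bois-Reymond lemma. The local sign observations in our Step 3 come from [4]. Here they are combined into one statement about $f''$ at the nodes, which replaces the three contradiction arguments. Our account of [1, 3, 8] relies mainly on [4], not on their full texts. The replacement and variation in Steps 1 and 2 are classical devices, for which no priority is claimed.

The convergence proof in [4] moves the exact solution toward a strictly feasible function. It then checks feasibility by cases, adds corrections of degree six at the grid points, and passes to weakly convergent subsequences. We keep the first step and apply it to both the exact and the approximate solution, which makes the other steps unnecessary. Such convex combinations are familiar from Robinson's error bound [10], and adding two variational inequalities is the method of Falk [5]. For the general dependence of a projection on its convex set, see Penot [9].

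## 2. The form of the solution

In this section and the next we assume, as in [4], that $e$ and $d$ are linear (that is, affine) on each $(t_i,t_{i+1})$ and that
$$e(t_i\pm)<y_i<d(t_i\pm),\qquad i=1,\dots,n, \tag{4}$$
for all one-sided limits within $[0,1]$. Jumps at the nodes are allowed. The values at the nodes themselves need only satisfy $e(t_i)\le y_i\le d(t_i)$. By (4), every continuous interpolant stays a positive distance from both constraints in a punctured neighborhood of each node. By linearity, $e<d$ on each $(t_i,t_{i+1})$.

There are functions in $K$ with arbitrary slopes $z_1,\dots,z_n$ at the nodes. Indeed, on $[a,b]=[t_i,t_{i+1}]$ let $\ell$ be the chord through the data, with slope $k$, and put
$$g(t)=\ell(t)+(z_i-k)(t-a)\Big(1-\frac{t-a}{r}\Big)_+^2+(z_{i+1}-k)(t-b)\Big(1-\frac{b-t}{r}\Big)_+^2. \tag{5}$$
For $0<r<b-a$ this function has the required end values and slopes, and $g-\ell=O(r)$ uniformly. The chord stays a positive distance from both constraints on $(a,b)$. So for small $r$ the pieces (5) join to form a member of $K$.

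For $f\in K$ define the contact sets
$$A_i=\{t\in(t_i,t_{i+1}):f(t)=e(t)\},\qquad B_i=\{t\in(t_i,t_{i+1}):f(t)=d(t)\}.$$
They are disjoint, and compact by (4). In the terminology of [4], the $i$th interval contains

- a *single touching point* if one set is a point and the other is empty;
- a *subarc* if one set is an interval of positive length and the other is empty;
- a *touching pair* if each set is a point.

**Theorem 2.1.** *Let $e$ and $d$ be linear on each $(t_i,t_{i+1})$ and satisfy (4). Then (1) has a unique solution $f$, which is a $C^2$ cubic spline with $f''(0)=f''(1)=0$. Its knots are the nodes and at most $2n-2$ additional points at which it reaches or leaves a constraint. Each interval $[t_i,t_{i+1}]$ contains one of the following:*

1. *no contact (no additional knot);*
2. *a single touching point (one additional knot);*
3. *a subarc (two additional knots);*
4. *a touching pair (two additional knots).*

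*Subarcs on opposite constraints cannot occur in the same interval or in adjacent intervals. The first and last intervals contain no subarc.*

**Proof:** Since $K$ is nonempty, there is a unique solution $f$, and it satisfies (3).

*Step 1: each contact set is empty, a point or an interval.* Let $\sigma<\tau$ belong to $A_i$. Both are interior minima of $f-e$, so $f'=e'$ at both. Replacing $f$ by $e$ on $[\sigma,\tau]$ therefore gives a member of $K$. Its energy is no larger, because $e''=0$, so by uniqueness it equals $f$. Thus $[\sigma,\tau]\subset A_i$. The same argument applies to $B_i$.

Call the nodes and the endpoints of the contact sets *knots*. There are finitely many of them.

*Step 2: $f$ is a natural $C^2$ cubic spline.* Call $v$ *admissible* if $f+\epsilon v\in K$ for some $\epsilon>0$. In that case $\langle f,v\rangle\ge0$ by (3).

On the open interval $I$ between two consecutive knots, either $f$ equals a constraint and is linear, or $e<f<d$. In the second case $\pm v$ is admissible for every $v\in C_c^\infty(I)$, so $\int_I f''v''\,dt=0$. The du Bois-Reymond lemma states that an $L^2$ function orthogonal to all such $v''$ is linear almost everywhere. Hence $f$ is piecewise cubic.

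Let $\tau$ be any knot. Let $J_2$ and $J_3$ be the jumps of $f''$ and $f'''$ at $\tau$, both derivatives being taken as zero outside $[0,1]$. For smooth $v$ supported near $\tau$, integration by parts gives
$$\langle f,v\rangle=J_3\,v(\tau)-J_2\,v'(\tau). \tag{6}$$
Take a smooth $\chi\ge0$ that equals $1$ near $\tau$ and has sufficiently small support. For every real $\lambda$, the following variation is admissible:
$$v(t)=\begin{cases}\lambda(t-\tau)\chi(t)&\text{if $\tau$ is a node},\\ \exp(\lambda(t-\tau))\chi(t)&\text{if }\tau\in A_i,\\ -\exp(\lambda(t-\tau))\chi(t)&\text{if }\tau\in B_i.\end{cases}$$
The first vanishes at the node and acts where both constraints are slack. The other two move $f$ away from the only constraint active near $\tau$. By (6) we obtain, respectively,
$$-\lambda J_2\ge0,\qquad J_3-\lambda J_2\ge0,\qquad \lambda J_2-J_3\ge0 .$$
Since $\lambda$ is arbitrary, $J_2=0$. Thus $f\in C^2[0,1]$ and $f''(0)=f''(1)=0$.

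*Step 3: a contact interval fixes the sign of $f''$ at both neighboring nodes.* Suppose $A_i=[\sigma,\tau]$ with $\sigma<\tau$, and let $\beta$ be the next knot after $\tau$. By Step 2, $f-e$ and its first two derivatives vanish at $\tau$. Hence
$$f(t)-e(t)=c\,(t-\tau)^3,\qquad \tau\le t<\beta,$$
and $c>0$ because $A_i$ ends at $\tau$. So $f''(\beta)>0$. At a point of $B_i$, however, $f-d$ has a local maximum and $f''\le0$. Therefore $\beta=t_{i+1}$.

The same reasoning applies to the left of $\sigma$, and with the signs reversed it applies to $B_i$. We obtain
$$\begin{aligned}
A_i\text{ has positive length}&\ \Longrightarrow\ B_i=\emptyset,\quad f''(t_i)>0,\quad f''(t_{i+1})>0,\\
B_i\text{ has positive length}&\ \Longrightarrow\ A_i=\emptyset,\quad f''(t_i)<0,\quad f''(t_{i+1})<0.
\end{aligned}$$
Together with Step 1, this leaves only the four listed cases, and hence at most $2(n-1)$ additional knots. Opposite subarcs in adjacent intervals would give $f''$ both signs at their common node. A subarc in the first or last interval would contradict $f''(0)=f''(1)=0$. $\square$

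## 3. Reduction to minimization over the slopes

For $z\in\mathbf R^n$ let
$$K(z)=\{g\in K:\ g'(t_i)=z_i,\ i=1,\dots,n\}.$$
This set is nonempty by (5), so $E$ has a unique minimizer $f_z$ on it. The reduced problem of [4] is
$$\phi(z)=E(f_z)\to\min,\qquad z\in\mathbf R^n. \tag{7}$$
Pieces with matching values and slopes join to form a function in $W$. Hence $\phi(z)$ is the sum of $n-1$ independent minima, the $i$th depending only on $z_i$ and $z_{i+1}$.

**Theorem 3.1.** *Under the assumptions of Theorem 2.1, let $f$ solve (1) and put $z_i^*=f'(t_i)$. Then $f_{z^*}=f$, the function $\phi$ is convex, and*
$$\phi(z)\ge\phi(z^*)+\max_i|z_i-z_i^*|^2\qquad\text{for all }z\in\mathbf R^n. \tag{8}$$
*In particular, $\phi$ is coercive, $z^*$ is its unique minimizer, and every minimizing sequence converges to $z^*$. Thus (7) is Tikhonov well-posed.*

**Proof:** Since $f\in K(z^*)\subset K$, we have $f_{z^*}=f$. By (3) and (2),
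$$\phi(z)-\phi(z^*)\ge E(f_z-f)\ge\max|f_z'-f'|^2,$$
which gives (8). For $0\le\lambda\le1$, the function $\lambda f_z+(1-\lambda)f_w$ belongs to $K(\lambda z+(1-\lambda)w)$. So, as in [4], the convexity of $E$ implies that of $\phi$. $\square$

In [4, Remark 3.1] it is conjectured that the first derivative of $\phi$ may jump when the configuration of contacts changes. The envelope argument of Benveniste and Scheinkman [2] shows that it does not. This supplement is not needed for any of the three theorems.

**Proposition 3.2.** *Under the assumptions of Theorem 2.1, $\phi\in C^1(\mathbf R^n)$.*

**Proof:** Fix $z$ and put $v_i(t)=(t-t_i)\chi_i(t)$, where $\chi_i$ is a cutoff at $t_i$ as in Step 2. If the supports are small enough, (4) gives $f_z+\sum h_iv_i\in K(z+h)$ for all small $h\in\mathbf R^n$. With $q_i=2\langle f_z,v_i\rangle$ and some constant $M$, it follows that
$$\phi(z+h)\le\phi(z)+q\cdot h+M|h|^2.$$
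Convexity gives the matching lower bound
$$\phi(z+h)\ge2\phi(z)-\phi(z-h)\ge\phi(z)+q\cdot h-M|h|^2.$$
Thus $\phi$ is differentiable everywhere. A differentiable convex function on $\mathbf R^n$ is continuously differentiable [11, Corollary 25.5.1]. $\square$

## 4. General continuous constraints

Now let $e$ and $d$ be continuous on $[0,1]$. As in [4], assume that some interpolant $\psi\in W$ satisfies $e<\psi<d$. Choose $\alpha>0$ such that
$$e+\alpha\le\psi\le d-\alpha, \tag{9}$$
and let $f^0$ be the solution of (1).

The approximation scheme of [4] is as follows. For each $m$, take a grid $0=\tau_1<\dots<\tau_m=1$ containing the nodes, continuous functions $e_m,d_m$ that are linear between grid points, and a margin $\epsilon_m\ge0$. Define
$$\Phi(s,z)=\min\{E(g):\ g\in W,\ g(\tau_j)=s_j,\ g'(\tau_j)=z_j\text{ for all }j,\ e_m\le g\le d_m\}, \tag{10}$$
with the value $+\infty$ if the set is empty. The finite-dimensional problem is
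$$\Phi(s,z)\to\min,\qquad s,z\in\mathbf R^m, \tag{11}$$
subject to $s_j=y_i$ when $\tau_j=t_i$, and to $e_m(\tau_j)+\epsilon_m\le s_j\le d_m(\tau_j)-\epsilon_m$ at the other grid points. Put
$$\eta_m=\epsilon_m+\max\{\|e_m-e\|_\infty,\ \|d_m-d\|_\infty\}.$$

**Theorem 4.1.** *Assume (9). If $\eta_m\le\alpha$, then (11) has a unique solution, and the corresponding minimizer $f^m$ in (10) satisfies*
$$\|f^m-f^0\|_W\le3\,\|\psi''\|_{L^2}\sqrt{\eta_m/\alpha}.$$
*In particular, $f^m\to f^0$ in $W^{2,2}[0,1]$ whenever $e_m\to e$ and $d_m\to d$ uniformly and $\epsilon_m\to0$.*

**Proof:** As $(s,z)$ runs over the feasible set of (11), the feasible sets in (10) partition a closed convex set $K_m$. It consists of the interpolants that lie between $e_m$ and $d_m$ and keep the margin $\epsilon_m$ at the grid points other than the nodes. Thus (11) amounts to minimizing $E$ on $K_m$.

Let $\theta=\eta_m/\alpha\in[0,1]$ and $Tg=(1-\theta)g+\theta\psi$. The map $T$ preserves the interpolation conditions, and by (9),
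$$\begin{aligned}
g\in K&\ \Longrightarrow\ Tg\ge e+\theta\alpha=e+\eta_m\ge e_m+\epsilon_m,\\
g\in K_m&\ \Longrightarrow\ Tg\ge e-(1-\theta)\eta_m+\theta\alpha\ge e.
\end{aligned}$$
The upper bounds are symmetric. So $T$ maps $K$ into $K_m$ and $K_m$ into $K$. In particular $\psi=T\psi\in K_m$. Hence $E$ has a unique minimizer $f^m$ on $K_m$, and its values and slopes on the grid form the unique solution of (11).

Adding the first inequality in (3) for $K$ and for $K_m$, we get
$$0\le\langle f^0,Tf^m-f^0\rangle+\langle f^m,Tf^0-f^m\rangle .$$
Since $Tg=g+\theta(\psi-g)$, this gives
$$\begin{aligned}
E(f^m-f^0)&\le\theta\big(\langle f^0,\psi-f^m\rangle+\langle f^m,\psi-f^0\rangle\big)\\
&\le\tfrac{\theta}{2}\big(E(f^0)+E(\psi-f^0)+E(f^m)+E(\psi-f^m)\big)\ \le\ \theta E(\psi).
\end{aligned}$$
The second step uses $2\langle g,h\rangle\le E(g)+E(h)$. The last uses the second inequality in (3) with $g=\psi\in K\cap K_m$. The estimate now follows from (2). $\square$

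*Remark 4.1.* Theorem 4.1 of [4] also imposes an upper bound on $\epsilon_m$ involving the sixth powers of the grid steps. That condition is not needed. Moreover, we used the continuity of $e$ and $d$ only to obtain (9), so the estimate also holds for discontinuous constraints that satisfy (9).

## 5. An example

We compute $\phi$ along a line on which the contact configuration changes twice. Let $n=2$, $y_1=y_2=1$, $e=0$, $d=2$, and $z=(-p,p)$ with $p\ge0$. Put $x=|1-2t|$.

| Range | Contact | $f_z(t)$ | $\phi(-p,p)$ |
|---|---|---|---|
| $0\le p<4$ | none | $1-pt(1-t)$ | $4p^2$ |
| $4\le p\le6$ | touching point | $(3-\frac p2)x^2+(\frac p2-2)x^3$ | $16p^2-96p+192$ |
| $p>6$ | subarc | $(1-\frac{pt}3)_+^3+(1-\frac{p(1-t)}3)_+^3$ | $\frac89p^3$ |

Each listed function is a $C^2$ cubic spline in $K(z)$. Its third derivative jumps only upward, and only at zeros of the function. For $g\in K(z)$, integration by parts therefore gives $\langle f_z,g-f_z\rangle=\sum_\tau J_3(\tau)g(\tau)\ge0$, summed over the interior knots. By (3), the function is optimal.

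The one-sided derivatives of $\phi(-p,p)$ both equal $32$ at $p=4$ and both equal $96$ at $p=6$. The second derivative jumps from $8$ to $32$ at $p=4$. Thus $C^1$ cannot be replaced by $C^2$ in Proposition 3.2.
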